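# Non-Degeneracy of the EM Algorithm for Mixtures of von Mises-Fisher Distributions with a Surplus Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a mixture of von Mises-Fisher distributions is unbounded, and the EM algorithm can collapse a component onto one observation. Simulations suggest that this happens mainly when too many components are fitted, and that it becomes rare in large samples. We prove that it does become rare when the fit has one component more than the truth. Outside an event of probability $n^{-c\log\log n}$, every run that starts with moderate concentrations, and slightly above the likelihood of the fit of the true order, stays bounded for all time. No penalty or constraint is needed. A polynomial bound holds for random initialization. The iterates estimate the density at the rate $n^{-1/2}$ and their likelihood ratio statistic is tight. The same is true with a small penalty, and the algorithm then misses the penalized maximum likelihood estimator. The uniform guarantee fails with two surplus components. The proof rests on a percolation estimate for a Gaussian field indexed by location and scale.

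## 1 Introduction

Unit vectors arise as data in geology, biology and text analysis, and the von Mises-Fisher (vMF) distribution is the standard model for them (Mardia and Jupp, 2000). Heterogeneous samples are described by finite vMF mixtures. These are usually fitted with the Expectation-Maximization (EM) algorithm (Dempster et al., 1977; Banerjee et al., 2005).

As with normal mixtures (Day, 1969), the likelihood tends to infinity when a component concentrates on one observation. The usual remedies are constraints (Hathaway, 1985) and penalties (Chen et al., 2008). For vMF mixtures, Ng (2020) proposed a penalty on the concentration parameters and studied the consistency of the penalized maximum likelihood estimator (PMLE) when the number of components is known.

Such results concern a global maximizer. They do not say whether the algorithm that is actually run falls into a singularity. Ng (2020, Tables 3 and 4) examined this by simulation, as Chen and Tan (2009) did for normal mixtures. Ordinary EM never failed when the number of components was correct. When two components were fitted to a single vMF distribution on $\mathbb S^2$, it failed in 13, 2 and 0 of 1000 runs for $n=100$, $200$ and $500$. This raises the question whether the probability of degeneracy tends to zero, and hence whether the algorithm needs a penalty in large samples.

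The closest theoretical work points the other way. Biernacki and Chrétien (2003) and Ingrassia and Rocci (2011) showed that the singularities of the normal mixture likelihood attract nearby runs. The known convergence results do not cover the question either. Wu (1983) assumes compact level sets, and Redner and Walker (1984) and Balakrishnan et al. (2017) work near a regular true parameter. For overfitted models, Dwivedi et al. (2020a, 2020b) treat special two-component fits with known or shared variance. Recent global convergence theorems concern location mixtures (Zhou et al., 2025; arXiv:2612.34252). In these overfitted models no component can collapse by itself.

The difficulty is that a surplus component of small weight is driven entirely by sampling noise. The population likelihood does not confine it, and it has unlimited time to reach any of the $n$ singularities. In this paper we show that the noise itself stops it. We treat every dimension and every true order $p_0$, with $p_0+1$ fitted components whose weights, directions and concentrations are all free. To our knowledge this is the first bound on the probability of degeneracy of EM in an overfitted mixture with unbounded likelihood.

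Section 2 sets out the model and the algorithm. Section 3 shows why a condition on the starting value is needed. Section 4 contains the main theorem and its consequences for random initialization and for the PMLE. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Background

Let $d\ge2$ and $s=(d-1)/2$. We index the vMF distribution with mean direction $\mu$ and concentration $\kappa$ by $\eta=\kappa\mu\in\mathbb R^d$. Its density with respect to the uniform probability measure $\omega$ on $\mathbb S^{d-1}$ is
$$f_\eta(x)=\exp\{\eta^Tx-A(\eta)\}.$$
Its mean $m(\eta)=\nabla A(\eta)$ points along $\mu$, and $m$ is an analytic diffeomorphism onto the open unit ball. Its covariance $\Sigma(\eta)=\nabla^2A(\eta)$ has an eigenvalue of exact order $(1+\kappa)^{-2}$ along $\mu$, and of exact order $(1+\kappa)^{-1}$ orthogonally to $\mu$.

For a mixing measure $\gamma=\sum_{j=1}^p\pi_j\delta_{\eta_j}$ we write $g_\gamma=\sum_j\pi_jf_{\eta_j}$ and $\kappa(\gamma)=\max_j|\eta_j|$. We need the following form of identifiability (compare Kent, 1983).

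**Lemma 1.** *If $\eta_1,\dots,\eta_q$ are distinct, $P_1,\dots,P_q$ are polynomials and $\sum_kP_kf_{\eta_k}=0$ on $\mathbb S^{d-1}$, then every $P_k$ vanishes on $\mathbb S^{d-1}$.*

The observations $X_1,\dots,X_n$ are independent with density $f_0$. Put
$$l_n(\gamma)=\sum_{i=1}^n\log g_\gamma(X_i),\qquad pl_n(\gamma)=l_n(\gamma)-\psi\sum_{j=1}^p|\eta_j|,\qquad 0\le\psi\le n^{-1/2}.$$
This covers the ordinary likelihood and, for large $n$, the choice $\psi\propto1/n$ of Ng (2020). Our bounds are uniform in $\psi$.

In terms of the gradient function $D_\gamma(\eta)=n^{-1}\sum_if_\eta(X_i)/g_\gamma(X_i)$ of Lindsay (1983), one EM step $\gamma\mapsto\gamma^+$ is
$$\pi_j^+=\pi_jD_\gamma(\eta_j),\qquad m(\eta_j^+)=m(\eta_j)+\nabla\log D_\gamma(\eta_j)-\frac{\psi w_j}{n\pi_j^+}.\tag{1}$$
Here $w_j$ is a subgradient of $|\cdot|$ at $\eta_j^+$. Thus the penalty shortens the weighted sample mean by $\psi/(n\pi_j^+)$, or sets it to zero. This is the algorithm of Ng (2020) with the equation for the concentration solved exactly.

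The increase of $pl_n$ is at least that of the function maximized in the M-step. Together with (1), this gives
$$pl_n(\gamma^+)-pl_n(\gamma)\ge n\sum_j\pi_j(D_j\log D_j-D_j+1)+n\sum_j\pi_j^+\,\mathrm{KL}(f_{\eta_j^+},f_{\eta_j}),\tag{2}$$
where $D_j=D_\gamma(\eta_j)$ and KL is the Kullback-Leibler divergence.

A *run* is an infinite sequence $\gamma^{(0)},\gamma^{(1)},\dots$ of iterates with positive weights. It *degenerates* if $\sup_t\kappa(\gamma^{(t)})=\infty$.

## 3 Degeneracy of the EM Algorithm

A good likelihood and moderate concentrations at the start do not by themselves bound a run. A component with a very small weight travels arbitrarily far.

**Theorem 1.** *Let $\psi=0$ and $p\ge2$, and let $n$ exceed a constant depending on $d$ and $p$. The following holds for almost every sample. Let $\gamma'$ be any fixed point of EM with $p-1$ components. For Lebesgue almost every $\eta$ and every $K$, the run started from $(1-\pi)\gamma'+\pi\delta_\eta$ has $\sup_t\kappa(\gamma^{(t)})>K$ for all sufficiently small $\pi>0$.*

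A natural way to exclude such starts is to require a higher likelihood than the fit with $p-1$ components. When the improvement is of order $n$, a standard compactness argument applies.

**Proposition 1.** *Let $f_0$ be any bounded density and $p\ge2$. Let $\lambda_{p-1}$ be the supremum of $E\log g_\gamma(X_1)$ over mixtures with $p-1$ components. For all $K_1,\delta>0$ there are $K,c,C>0$ such that, with probability at least $1-Ce^{-cn}$, every run with $\kappa(\gamma^{(0)})\le K_1$ and $l_n(\gamma^{(0)})\ge n(\lambda_{p-1}+\delta)$ has $\sup_t\kappa(\gamma^{(t)})\le K$.*

Proposition 1 says nothing about overfitted models, where the failures were observed. If $f_0$ has $p-1$ components, then $\lambda_{p-1}$ is already the maximum of the population likelihood.

## 4 Non-Degeneracy with a Surplus Component

### 4.1 Preliminary

From now on $f_0=g_{\gamma_0}$, where $\gamma_0$ has $p_0\ge1$ distinct atoms $\eta^0_k$ with positive weights, and $p=p_0+1$. Fix $\kappa_*\ge1+\kappa(\gamma_0)$. Let $\hat\gamma$ maximize $l_n$ over mixtures with $p_0$ components and $\kappa(\gamma)\le\kappa_*$, and put $\hat l_n=l_n(\hat\gamma)$. This is the usual consistent fit of the true order. Positive constants $c,C$ depend only on $d$, $\gamma_0$ and $\kappa_*$, and may change from line to line.

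Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f_0\,d\omega)$, and put $\varphi_\eta=f_\eta/f_0$. Let $\mathcal V$ be the span of the functions $\varphi_\eta$ and their first derivatives at the true atoms. It contains the constants. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$.

Let $\mathbb G$ be the centered Gaussian process with $E\,\mathbb G(h)\mathbb G(h')=\mathrm{Cov}(h(X_1),h'(X_1))$. Away from the true atoms define
$$\sigma(\eta)=\|\Pi\varphi_\eta\|,\qquad e_\eta=\Pi\varphi_\eta/\sigma(\eta),\qquad Z(\eta)=\mathbb G(e_\eta).$$
This is the normalized score field familiar from likelihood ratio tests (Hartigan, 1985; Dacunha-Castelle and Gassiat, 1999). A surplus component at $\eta$ can raise the log-likelihood by about $\max\{Z(\eta),0\}^2/2$.

At $\eta=\kappa\mu$ with $\kappa\ge1$, we measure a vector $w=w_1\mu+w_\perp$, where $w_\perp\perp\mu$, by
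$$|w|_\eta^2=w_1^2/\kappa^2+|w_\perp|^2/\kappa.\tag{3}$$
This is uniformly equivalent to the Fisher metric $w^T\Sigma(\eta)w$. Lengths of curves refer to (3). The slope of $Z$ is $|dZ|_\eta=\max\{w^T\nabla Z(\eta):|w|_\eta\le1\}$.

The key lemma says that no curve can cross many scales while staying where $Z$ is flat.

**Lemma 2.** *Put $L=\log K$, $\epsilon=L^{-1/4}$ and $\mathcal A_K=\{\sqrt K/2\le|\eta|\le2K\}$. For $K\ge C$, the following hold with probability at least $1-K^{-c\log\log K}$.*

*(a) $|Z|\le L^{2/3}$ on $\mathcal A_K$.*

*(b) Every polygonal curve in $\mathcal A_K$ whose endpoints differ in $\log|\eta|$ by at least $L/3$ has length at least $cL$ inside $\{\eta:|dZ|_\eta>\epsilon\}$.*

### 4.2 Main Result

**Theorem 2.** *There are $c,C>0$ such that, whenever $C\le K\le n^c$, the following holds with probability at least $1-K^{-c\log\log K}$. Every run with $p_0+1$ components and*
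$$\kappa(\gamma^{(0)})\le\sqrt K,\qquad l_n(\gamma^{(0)})\ge\hat l_n+K^{-c}\tag{4}$$
*satisfies, for all $t\ge0$,*
$$\kappa(\gamma^{(t)})\le K,\qquad |l_n(\gamma^{(t)})-\hat l_n|\le K^C,\qquad \|g_{\gamma^{(t)}}-f_0\|_\infty\le K^Cn^{-1/2}.\tag{5}$$

The statement is simultaneous over starting values, so they may depend on the data and any number of restarts is allowed. With $K=n^c$, the probability that even one run satisfying (4) degenerates is at most $n^{-c'\log\log n}$. By the Borel-Cantelli lemma, almost surely none does for all large $n$.

Taking $K$ large and fixed gives a second consequence. Over starts with bounded concentrations and a fixed positive margin above $\hat l_n$, the concentrations and the likelihood ratio statistic are $O_P(1)$, and the error of the density is $O_P(n^{-1/2})$, uniformly in time.

The idea of the proof is that EM gains likelihood in proportion to the slope of $Z$ and the distance travelled. By Lemma 2(b), a component crossing $\mathcal A_K$ would have to climb to a height of order $\epsilon L=L^{3/4}$. By Lemma 2(a), the field has no such height.

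### 4.3 Random Initialization

Let $\hat w_{ik}$ be the posterior membership probabilities under $\hat\gamma$, and let $\chi_i\in\{0,1\}$ be independent fair coins. A *random split* gives observation $i$ the membership $\chi_i\hat w_{i1}$ in component $1$ and $(1-\chi_i)\hat w_{i1}$ in a new component $p$. It keeps the other memberships and performs an M-step. For $p_0=1$ this is the random assignment used by Ng (2020).

**Theorem 3.** *There are $c',C'>0$ such that, whenever $C'\le K\le n^{c'}$, the following holds with probability at least $1-K^{-c'}$. The run from a random split satisfies (5) for all $t$, and one of its iterates satisfies (4). In particular, its probability of degeneracy is bounded by a negative power of $n$ for large $n$.*

Hence any criterion that charges a diverging amount per component, such as BIC, prefers $\hat\gamma$ to this fit with probability tending to one. The global maximizer behaves differently.

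**Corollary 1.** *Let $\psi>0$. With probability tending to one, the run from a random split satisfies*
$$\max_\gamma pl_n(\gamma)-\sup_tpl_n(\gamma^{(t)})\ge c\log n,$$
*where the maximum is over mixtures with $p_0+1$ components. Thus the penalized EM algorithm does not converge to the PMLE.*

Theorem 1 shows that Theorem 2 is sharp in two respects when $\psi=0$.

First, the margin in (4) cannot be replaced by $l_n(\gamma^{(0)})>\hat l_n$. The proof of Theorem 1 shows that the Hessian of $D_{\hat\gamma}$ has a positive eigenvalue at each atom of $\hat\gamma$. So $D_{\hat\gamma}>1$ on an open set nearby, and adding a small component there increases $l_n$.

Second, Theorem 2 is false for $p\ge p_0+2$. Take a limit point of the run in Theorem 3 and discard any zero weights. By (2) it is a fixed point. Write it with $p-1$ components by repeating atoms. Theorem 1 then gives starts that satisfy (4), with $K^2$ in place of $K$, and whose runs exceed any prescribed bound.

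## 5 Discussion

We showed that EM with one surplus component avoids the singularities of the likelihood with high probability, however long it runs. Together with Proposition 1, this covers starts that improve suitably on the best smaller model, at every order up to $p_0+1$. For such starts a penalty is not needed in large samples.

Our constants are not explicit, and the dimension is fixed. The starts in Theorem 1 are specially chosen, so it remains open whether random assignment is safe with two or more surplus components. The proof also uses the compactness of the sphere. For normal mixtures one would have to control components that escape into the tails as well.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Put $D=D_{\gamma'}$ and $A_1=A+\log D$. The function $A_1$ is the log-Laplace transform of a positive measure on the sample. The map (1) extends continuously to $\pi=0$, where it fixes $\gamma'$ and sends $\eta$ to $T(\eta)=m^{-1}(\nabla A_1(\eta))$. It therefore suffices to show that almost every orbit of $T$ is unbounded.

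By convexity of $A_1$,
$$\log D(T(\eta))-\log D(\eta)\ge\mathrm{KL}(f_{T(\eta)},f_\eta).$$
Along a bounded orbit the right side is at least a constant times $|\nabla\log D(\eta)|\,|T(\eta)-\eta|$, and it vanishes only if $T(\eta)=\eta$. A bounded sequence along which an analytic function increases in this way converges (Absil et al., 2005). So bounded orbits converge to fixed points.

The Jacobian $\Sigma(T(\eta))^{-1}\nabla^2A_1(\eta)$ is everywhere invertible, since the sample lies in no hyperplane. For such a map, the points converging to a fixed point whose Jacobian has an eigenvalue of modulus above one form a null set (Lee et al., 2019).

At a fixed point, $\Sigma(\eta)$ and $\nabla^2A_1(\eta)$ are the covariances of two distributions on the sphere with the same mean. They therefore have the same trace. If they differ, then $\nabla^2\log D(\eta)$ has a positive eigenvalue and the Jacobian has an eigenvalue above one. It remains to show that, for almost every sample, they always differ.

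Merge equal atoms of $\gamma'$, and treat separately the cases where $\eta$ is or is not an atom. Let $\theta$ collect the $N'$ free parameters of $(\gamma',\eta)$. Consider the functions
$$h=\sum_kP_kf_{\eta_k}+Pf_\eta,\qquad \int h\,d\omega=\int Pf_\eta\,d\omega=0,$$
with $P_k$ affine and $P$ of degree at most two. By Lemma 1 they form a space of dimension $N=N'+d(d+1)/2-1>N'$. Choose a basis that is smooth in $\theta$, and divide it by $g_{\gamma'}$ to obtain a vector $\Phi(x;\theta)$. No nontrivial combination of its coordinates is constant in $x$. If the two covariances agree, the fixed point equations give $\sum_i\Phi(X_i;\theta)=0$.

The solutions $(X,\theta)$ at which the differential in $X$ is surjective form a manifold of dimension $n(d-1)+N'-N$. They project to a null set of samples.

At any other solution there is $\lambda\ne0$ such that every $X_i$ is a critical point of the nonconstant analytic function $\lambda^T\Phi$. In a local chart, some partial derivative of this function vanishes at $X_i$ and has nonzero gradient there. For each of the countably many choices of charts and derivatives, these $n$ equations define a manifold of triples $(X,\theta,\lambda)$ of dimension $n(d-1)+N'+N-n$. It projects to a null set when $n>N+N'$. ∎

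### A.2 Proof of Proposition 1

Let $\mathcal S=\{\gamma:E\log g_\gamma(X_1)\ge\lambda_{p-1}+\delta/2\}$. Suppose that along a sequence in $\mathcal S$ a weight tends to zero or a concentration to infinity. Along a subsequence, $g_\gamma$ converges almost everywhere to a function dominated by a mixture with $p-1$ components. The positive parts of $\log g_\gamma$ are uniformly integrable, because $Eg_\gamma(X_1)\le\sup f_0$. Fatou's lemma gives a contradiction. So on $\mathcal S$ the weights are bounded below and the concentrations above.

All membership probabilities $w_{ij}$ under $\gamma\in\mathcal S$ therefore exceed some $c>0$, and
$$\Big|\sum_iw_{ij}X_i\Big|\le\sum_iw_{ij}-cn(1-|\bar X|).$$
Outside an event of exponentially small probability, $|\bar X|$ is bounded away from one. One step from $\mathcal S$ then lands in $\{\kappa(\gamma)\le K\}$ for a fixed $K\ge K_1$.

By Hoeffding's inequality on a finite net, we may also assume $|l_n(\gamma)/n-E\log g_\gamma(X_1)|\le\delta/4$ on that set. By (2), $l_n(\gamma^{(t)})\ge l_n(\gamma^{(0)})-pK_1$. For large $n$, induction now keeps the run in $\mathcal S$. ∎

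### A.3 Technical Lemmas

*Proof of Lemma 1.* Take a plane through the origin on which the $\eta_k$ have distinct projections. Parametrize its great circle by $|z|=1$. The identity becomes $\sum_kQ_k(z)\exp(\alpha_kz+\bar\alpha_k/z)=0$, with Laurent polynomials $Q_k$ and distinct $\alpha_k\in\mathbb C$. It extends to all $z\ne0$.

If some $Q_k$ is nonzero, at least two are. Among these choose $k$ with $|\alpha_k|$ largest. Along $z=r\bar\alpha_k$, $r\to\infty$, its term dominates the others exponentially, which is impossible. So all $P_k$ vanish on the circle. The union of such circles is dense in the sphere. ∎

Write $\|\cdot\|_{\mathcal C}$ for the norm of $C^{2d}(\mathbb S^{d-1})$, $\|\cdot\|_1$ for that of $L^1(\omega)$, and $\theta_0$ for the vector of true weights and atoms.

**Lemma 3.** *Let $\gamma$ have $p_0+1$ components, with zero weights allowed.*

*(a) $\|g_\gamma-f_0\|_{\mathcal C}\le C(1+\kappa(\gamma))^{3d}\|g_\gamma-f_0\|_1$.*

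*(b) Suppose that $\|g_\gamma-f_0\|_1\le c$ and that one component $(\pi,\eta)$ has $|\eta|\ge\kappa_*$. Then the parameters $\theta$ of the others, suitably labelled, satisfy $\pi+|\theta-\theta_0|\le C\|g_\gamma-f_0\|_1$.*

Taking $\pi=0$ shows that (b) also applies to mixtures with $p_0$ components.

*Proof.* Since $\|f_\eta\|_{\mathcal C}\le C(1+|\eta|)^{3d}$, it suffices to prove the bounds along a subsequence of any sequence with $0<\|g_\gamma-f_0\|_1\to0$. We may assume that the weights converge and that each component converges weakly to a vMF distribution or a point mass. By Lemma 1 there are two cases.

In the first case, $p_0$ components converge to the true ones. The other has weight $\pi\to0$ and a different limit. Put $\Delta=\pi+|\theta-\theta_0|$. By Taylor expansion, a subsequence of $(g_\gamma-f_0)/\Delta$ converges weakly to a nontrivial linear combination of that limit and the functions $f_{\eta_k^0}$ and $\nabla f_{\eta_k^0}$. This is nonzero by Lemma 1.

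In the second case, all atoms converge to true atoms, and two of them, with weights $\pi,\pi'$ and difference $v$, have the same limit. Merge these two at their weighted mean to obtain parameters $\theta$. The merging error is
$$\frac{\pi\pi'}{2(\pi+\pi')}\big\{v^T\nabla^2f_{\eta^0_k}v+o(|v|^2)\big\}.$$
Put $\Delta=|\theta-\theta_0|+\pi\pi'|v|^2$. A subsequence of $(g_\gamma-f_0)/\Delta$ again has a nonzero limit, because $(u^Tx)^2$ is not affine on the sphere for any unit vector $u$.

In both cases $\|g_\gamma-f_0\|_1/\Delta$ is bounded away from zero along the subsequence, and $\|g_\gamma-f_0\|_{\mathcal C}\le C(1+\kappa(\gamma))^{3d}\Delta$. Only the first case occurs in (b). ∎

Let $\mathbb G_n(h)=n^{-1/2}\sum_i\{h(X_i)-Eh(X_1)\}$ and $a=1/(24d)$.

**Lemma 4.** *The sample and $\mathbb G$ can be constructed on one probability space so that, for $1\le K\le n^a$, the following event $\mathcal E_K$ has probability at least $1-Ce^{-cK^2}$: for all smooth $h$,*
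$$|\mathbb G_n(h)|+|\mathbb G(h)|\le K\|h\|_{\mathcal C},\qquad|\mathbb G_n(h)-\mathbb G(h)|\le Cn^{-a}\|h\|_{\mathcal C}.$$

*Proof.* Point masses are uniformly bounded in the Sobolev space $H^{-d}(\mathbb S^{d-1})$. By the bounded differences inequality and Gaussian concentration, the $H^{-d}$ norms of $\mathbb G_n$ and $\mathbb G$ have uniformly sub-Gaussian tails. This gives the first bound.

For the second we use the theorem of Zaitsev (1987). A sum of independent centered vectors in $\mathbb R^M$, each bounded by $\tau$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds a given $\lambda$ with probability at most $CM^{5/2}\exp\{-\lambda/(CM^{5/2}\tau)\}$.

Apply this to the orthonormal spherical harmonics of degree at most $N=n^a$. Then $M\le CN^{d-1}$ and $\tau=2\sqrt{M/n}$. With $\lambda=n^{-1/4}$, the failure probability is at most $C\exp(-cn^{1/8})$.

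The part of $h$ of degree above $N$ has $H^d$ norm at most $CN^{-d}\|h\|_{\mathcal C}$. Both $H^{-d}$ norms are at most $N$ with probability at least $1-Ce^{-cN^2}$. This gives the second bound. ∎

From now on, $O^*(x)$ denotes a quantity bounded by $K^Cx$, and $o^*$ means $O^*(n^{-a})$. Functions on the sphere are measured by $\|\cdot\|_{\mathcal C}$. By requiring $C\le K\le n^c$ with $c$ small, we can make each of the finitely many $o^*$ terms below smaller than any prescribed power of $1/K$.

Let $S\in\mathcal V$ satisfy $\langle S,h\rangle=\mathbb G(h)$ for all $h\in\mathcal V$. For a mixing measure $\gamma$ put
$$U=\sqrt n\,(g_\gamma/f_0-1),\qquad b=U-\Pi U-S\in\mathcal V,\qquad R(\eta)=\sqrt n\,\{D_\gamma(\eta)-1\}.$$

**Lemma 5.** *Let $C\le K\le n^c$ and suppose that $\mathcal E_K$ holds. Let $\gamma$ have at most $p_0+1$ components and $\kappa(\gamma)\le K$. If $l_n(\gamma)\ge\hat l_n-1$, then $U=O^*(1)$. Whenever $U=O^*(1)$,*
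$$l_n(\gamma)-\hat l_n=\mathbb G(\Pi U)-\tfrac12\|\Pi U\|^2-\tfrac12\|b\|^2+o^*,\tag{6}$$
$$R(\eta)=\mathbb G(\Pi\varphi_\eta)-\langle\Pi U,\Pi\varphi_\eta\rangle-\langle b,\varphi_\eta\rangle+o^*.\tag{7}$$
*Equation (7) holds uniformly for $|\eta|\le2K$, together with its first two derivatives.*

*Proof.* Put $u=U/\sqrt n$ and $x=\|g_\gamma-f_0\|_1$. Since $u\ge-1$, Lemma 3(a) gives $\log(1+u/2)=O^*(x)$. Also $\hat l_n\ge l_n(\gamma_0)$. Concavity of the logarithm and Pinsker's inequality give
$$-\tfrac12\le\sum_i\log\{1+u(X_i)/2\}\le K^C\sqrt n\,x-cnx^2.$$
So $x=O^*(n^{-1/2})$, and $U=O^*(1)$ by Lemma 3(a).

Expanding $\log(1+u)$ and $1/(1+u)$ and using Lemma 4, we obtain
$$l_n(\gamma)-l_n(\gamma_0)=\mathbb G(U)-\tfrac12\|U\|^2+o^*,\qquad R(\eta)=\mathbb G(\varphi_\eta)-\langle U,\varphi_\eta\rangle+o^*,$$
and likewise for the derivatives of $R$. The second formula is (7). The right side of the first equals $\|S\|^2/2$ plus the right side of (6).

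It remains to show that $\hat l_n-l_n(\gamma_0)=\|S\|^2/2+o^*$. For $\hat\gamma$, Lemma 3(b) gives $\Pi U=o^*$, which proves the upper bound. For the lower bound, $S$ has mean $\mathbb G(1)=0$. So a perturbation of $\theta_0$ of size $O^*(n^{-1/2})$, with weights summing to one, achieves $U=S+o^*$. ∎

### A.4 Proof of Lemma 2

We use a path-counting argument of the kind used in first-passage percolation (Kesten, 1986). The field is dependent across scales, so we first estimate its covariances.

*Cells.* For $\zeta=\kappa\mu\in\mathcal A_K$, use the coordinates
$$\eta=\zeta+\kappa y_1\mu+\sqrt\kappa\,y_\perp,\qquad y=(y_1,y_\perp)\in\mathbb R\times\mu^\perp,$$
and define the cell $Q_\zeta=\{|y|\le1/2\}$. On this cell $|\eta|\asymp\kappa$, and the direction of $\eta$ is within $O(\kappa^{-1/2})$ of $\mu$. So (3) is uniformly equivalent to the Euclidean metric in $y$. Derivatives below are taken in $y$ and have order at most $d+3$.

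With $\xi=\sqrt\kappa(x-\mu)$, the density $f_\eta(x)$ is proportional to
$$\exp\{-(1+y_1)|\xi|^2/2+y_\perp^T\xi\}.\tag{8}$$
The integral of (8) has exact order $\kappa^{-s}$, and its derivatives are $O(\kappa^{-s})$. Hence $|\partial^\alpha\varphi_\eta|\le C\kappa^se^{-|\xi|^2/8}$. These functions are bounded in $L^1$, so their projections onto $\mathcal V$ are uniformly bounded. It follows that
$$\sigma\asymp\kappa^{s/2},\qquad|\partial^\alpha\sigma|\le C\sigma,\qquad|\partial^\alpha e_\eta|\le C\big(\kappa^{s/2}e^{-|\xi|^2/8}+\kappa^{-s/2}\big).\tag{9}$$

Let $\zeta'=\kappa'\mu'\in\mathcal A_K$ with $\kappa\le\kappa'$. Integrating (9) gives, for $\eta\in Q_\zeta$ and $\eta'\in Q_{\zeta'}$,
$$|\mathrm{Cov}(\partial^\alpha Z(\eta),\partial^{\alpha'}Z(\eta'))|\le C\{\beta(\zeta,\zeta')+K^{-s/2}\},\tag{10}$$
where $\beta(\zeta,\zeta')=\beta(\zeta',\zeta)=(\kappa/\kappa')^{s/2}\exp(-\kappa|\mu-\mu'|^2/32)$.

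We also have
$$\mathrm{Cov}(\nabla_yZ(\eta))\ge cI.\tag{11}$$
To see this, multiply the Gram matrix of $\Pi\varphi_\eta$ and its first derivatives by $f_0(\mu)\kappa^{-s}$. As $\kappa\to\infty$ it converges, uniformly in $y$ and $\mu$, to a fixed multiple of the Gram matrix in $L^2(\mathbb R^{d-1})$ of the normal density proportional to (8) and its first derivatives. This limit is positive definite, since $1$, $|\xi|^2$ and the coordinates of $\xi$ are linearly independent. The matrix in (11) is the Schur complement of the original Gram matrix divided by $\sigma^2$, which proves (11).

*Chains.* Let $\rho$ be the distance on $\{|\eta|\ge1\}$ induced by (3). In polar coordinates the metric is $(d\log\kappa)^2+\kappa|d\mu|^2$, so
$$\log(\kappa'/\kappa)\le\rho(\zeta,\zeta')\le\log(\kappa'/\kappa)+2\sqrt\kappa\,|\mu-\mu'|.$$
In particular $\beta\le Ce^{-c\rho}$.

Let $\mathcal N$ be a maximal $r_0$-separated subset of $\mathcal A_K$. Here $r_0\le1/2$ is a constant so small that $\rho(\eta,\zeta)\le r_0$ implies $|y|\le1/8$. By comparing volumes, at most $Cj^{d-1}$ net points have $\log\kappa$ in a given unit interval and $\sqrt\kappa|\mu-\mu'|\le j$, for any $\mu'$ and $j\ge1$. Consequently $|\mathcal N|\le K^C$, a ball of fixed radius contains boundedly many net points, and
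$$\sum_{\zeta\in\mathcal N,\ |\zeta|\le|\zeta'|}\beta(\zeta,\zeta')^{1/2}\le C.$$

Let $\Lambda$ be a large constant and $q=\lfloor L/(4\Lambda)\rfloor$. A *chain* is a sequence $\zeta_1,\dots,\zeta_q$ in $\mathcal N$ with consecutive distances at most $\Lambda+1$ and all mutual distances at least $\Lambda-1$. For fixed $\Lambda$ there are at most $e^{C(\Lambda)L}$ chains. The cells of a chain are disjoint, and
$$\sum_{i\ne j}\{\beta(\zeta_i,\zeta_j)+K^{-s/2}\}\le q\vartheta,\qquad\vartheta=Ce^{-c\Lambda}+qK^{-s/2}.$$

Call an index *isolated* if its row sum in this expression is at most $4\vartheta$. At least $3q/4$ indices are isolated. Fix $\Lambda$, and then the lower bound on $K$, so that $\vartheta$ is small enough for the following to hold by (10), (11) and block diagonal dominance. If one point is chosen in each isolated cell, the joint covariance of the gradients at these points is at least $cI$, and the joint covariance of all the derivatives is at most $CI$.

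*Bad cells.* Call $r\in[1/8,1/4]$ *steep* if $|dZ|_\eta>\epsilon$ on the whole sphere $|y|=r$. Call the cell *bad* if its steep radii have measure less than $1/16$. For a large constant $C_0$ put
$$M_\zeta=1+\|Z\|_{C^2(Q_\zeta)},\qquad W_\zeta=\epsilon^{-d}\,\mathrm{vol}\{y:|y|\le1/2,\ |\nabla_yZ|\le C_0\epsilon\}.$$
If $r$ is not steep, then $|\nabla_yZ|\le C_0\epsilon$ on a part of the sphere $|y|=r$ of area at least $c(\epsilon/M_\zeta)^{d-1}$. Integrating over $r$ shows that a bad cell has
$$W_\zeta M_\zeta^{d-1}\ge c/\epsilon.\tag{12}$$

Let $\mathcal J$ be a set of isolated indices of a chain. The joint density of the gradients is at most $C^{|\mathcal J|}$, so $E\prod_{i\in\mathcal J}W_{\zeta_i}\le C^{|\mathcal J|}$ by Fubini's theorem.

By Sobolev's inequality, $M_\zeta^2\le C+C\int_{|y|\le1/2}\sum_\alpha|\partial^\alpha Z|^2dy$. Jensen's inequality on the product of the cells and the upper bound on the covariance give
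$$E\exp\Big(c\sum_{i\in\mathcal J}M_{\zeta_i}^2\Big)\le C^{|\mathcal J|}.\tag{13}$$
Hence also $E\prod_{i\in\mathcal J}M_{\zeta_i}^{d-1}\le C^{|\mathcal J|}$. By (12) and the inequalities of Markov and Cauchy-Schwarz,
$$P(\text{all cells in }\mathcal J\text{ are bad})\le(C\epsilon)^{|\mathcal J|/2}\,E\prod_{i\in\mathcal J}\big(W_{\zeta_i}M_{\zeta_i}^{d-1}\big)^{1/2}\le(C'\epsilon)^{|\mathcal J|/2}.$$

If half the cells of a chain are bad, then at least $q/4$ isolated ones are. The probability that this happens for some chain is at most
$$e^{CL}2^q(C\epsilon)^{q/8}\le e^{-cL\log L}.$$

*Conclusion.* The bound (13) holds for any single cell, and the cells of $\mathcal N$ cover $\mathcal A_K$. So (a) fails with probability at most $K^Ce^{-cL^{4/3}}$.

Given a curve as in (b), let $z_1$ be its first point, and let $z_{i+1}$ be its last point within distance $\Lambda$ of $z_i$. The endpoints are at distance at least $L/3$. So $z_1,\dots,z_{q+1}$ have consecutive distances $\Lambda$ and mutual distances at least $\Lambda$. The net points nearest to $z_1,\dots,z_q$ form a chain.

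In each cell of this chain the curve passes from $|y|\le1/8$ to the boundary, so it meets every steep sphere. Each cell that is not bad therefore contributes length at least $c$ inside $\{|dZ|_\eta>\epsilon\}$. At least $q/2$ cells do so. ∎

### A.5 Proof of Theorem 2

Work on $\mathcal E_K$ and the event of Lemma 2. Their intersection has the required probability. Consider a run satisfying (4), and put $\Gamma_t=pl_n(\gamma^{(t)})-\hat l_n$. This sequence is nondecreasing. Since the initial penalty is $o^*$, we have $\Gamma_0\ge K^{-c}/2$.

Lemma 5 applies to every iterate with $\kappa(\gamma^{(t)})\le K$ and gives the last two bounds in (5). It remains to show that the run never leaves this set. Suppose that it does.

*Step 1: the run contains a crossing.* By (1) and (7), until the exit we have $|m(\eta_j^+)|\le|m(\eta_j)|+O^*(n^{-1/2})$. So a concentration increases by at most one in each step. Hence there are times $t_0<t_1$ with
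$$\kappa(\gamma^{(t_0)})\le\sqrt K+1,\qquad\kappa(\gamma^{(t_1)})\ge K-1,$$
and $\sqrt K<\kappa(\gamma^{(t)})\le K$ for $t_0\le t\le t_1$.

Fix such a $t$ and omit it from the notation. Let $(\pi,\eta)$ be the most concentrated component. By Lemma 3(b), $\pi=O^*(n^{-1/2})$, and the other components are within $O^*(n^{-1/2})$ of the true ones. Therefore
$$\Pi U=\tau e_\eta+o^*,\qquad\tau=\sqrt n\,\pi\sigma(\eta).$$
Since $o^*\le\Gamma/2$, equation (6) gives
$$\Gamma/2\le\tau Z(\eta)-\tau^2/2=\tau\{Z(\eta)-\tau\}+\tau^2/2.\tag{14}$$

By (14) and Lemma 2(a), $\Gamma\le L^{4/3}$ and $\pi\ge K^{-C}n^{-1/2}$. The penalty term in (1) is thus $O^*(n^{-1})$ for every component, and
$$\sqrt n\,(\eta_j^+-\eta_j)=\Sigma(\eta_j)^{-1}\nabla R(\eta_j)+o^*.\tag{15}$$
All steps are $O^*(n^{-1/2})$, so the most concentrated component keeps its label from $t_0$ to $t_1$. Its positions trace a polygonal curve to which Lemma 2(b) applies.

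Call a step *steep* if it starts at a point with $|dZ|_\eta\ge\epsilon/2$. The second derivatives of $Z$ are $O^*(1)$, so every segment that meets $\{|dZ|_\eta>\epsilon\}$ is steep. Writing $\ell=|\eta^+-\eta|_\eta$, we obtain
$$\sum_{\text{steep steps}}\ell\ge c_1L.\tag{16}$$

*Step 2: the gain from a steep step.* We claim that every steep step satisfies
$$\Gamma^+-\Gamma\ge c_2\,\ell\,\min\{\Gamma,\epsilon\sqrt\Gamma\}.\tag{17}$$
Expanding (2) gives
$$\Gamma^+-\Gamma\ge\tfrac14\sum_j\pi_j\big\{R(\eta_j)^2+n(\eta_j^+-\eta_j)^T\Sigma(\eta_j)(\eta_j^+-\eta_j)\big\}.\tag{18}$$
Since $\|e_\eta\|=1$, we have $\langle e_\eta,\nabla e_\eta\rangle=0$. At the point $\eta$, equation (7) therefore reads
$$R=\sigma(Z-\tau)+O^*(\|b\|)+o^*,\qquad\nabla R=\sigma\nabla Z+(Z-\tau)\nabla\sigma+O^*(\|b\|)+o^*.$$
Choose $C_1$ so large that the terms $O^*(\|b\|)$, with gradients measured by their slope, are at most $1/K$ whenever $\|b\|\le K^{-C_1}$.

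Suppose first that $\|b\|\le K^{-C_1}$. Put $J=|Z(\eta)-\tau|+|dZ|_\eta$. The errors above are small compared with $\sigma J\ge\epsilon/2$, and $|d\sigma|_\eta\le C\sigma$ by (9). Using (15), we get $|R(\eta)|+\sqrt n\,\ell\ge c\sigma J$. The term of this component in (18) is then at least
$$c\pi\sigma J\sqrt n\,\ell=c\tau J\ell.$$
By (14), either $\tau|Z(\eta)-\tau|\ge\Gamma/4$ or $\tau^2\ge\Gamma/2$. In the latter case $\tau J\ge\epsilon\sqrt{\Gamma/8}$. Both cases give (17).

Suppose next that $\|b\|>K^{-C_1}$. The function $\Pi\varphi_\eta$ and its gradient vanish at the true atoms. So at the other $p_0$ components, (7) gives
$$R(\eta_k)=-\langle b,\varphi_{\eta_k^0}\rangle+o^*,\qquad\nabla R(\eta_k)=-\langle b,\nabla\varphi_{\eta_k^0}\rangle+o^*.$$
The functions on the right span $\mathcal V$, and the weights of these components are bounded below. By (15) and (18), $\Gamma^+-\Gamma\ge cK^{-2C_1}$. The right side of (17) is $O^*(n^{-1/2})$, so (17) holds again.

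*Step 3: summation.* Put $F(x)=\log x+2\sqrt x/\epsilon$. This function is increasing, and
$$F'(x)\ge\frac1{2\min\{\Gamma,\epsilon\sqrt\Gamma\}}\qquad\text{for }\Gamma\le x\le2\Gamma.$$
The right side of (17) is at most $\Gamma$. So each steep step raises $F(\Gamma)$ by at least $c_2\ell/2$, and no step lowers it. By (16) and the bounds $K^{-c}/2\le\Gamma\le L^{4/3}$,
$$\tfrac12c_1c_2L\le F(\Gamma_{t_1})-F(\Gamma_{t_0})\le cL+\log2+\tfrac43\log L+2L^{11/12}.$$
Here $c$ is the exponent in the theorem, and $c_1,c_2$ do not depend on it. For $c\le c_1c_2/4$ and large $K$ this is a contradiction. ∎

### A.6 Proof of Theorem 3

We show that, with probability at least $1-C/K$, the run reaches $l_n\ge\hat l_n+K^{-C}$ while its atoms stay near the true ones and Lemma 5 applies. Theorem 2, used with a large fixed power of $K$ in place of $K$, then controls the rest of the run. Renaming that power $K$ gives the statement. We work on $\mathcal E_K$.

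*An unstable direction.* As in Fukumizu et al. (2003), the split is governed by a Hessian. Let $H$ be the Hessian of $\eta\mapsto\mathbb G(\Pi\varphi_\eta)$ at $\eta_1^0$. Since $|x|=1$, the Laplacian of $f_\eta$ in $\eta$ is $f_\eta$ times an affine function of $x$. Hence $\operatorname{tr}H=0$. By Lemma 1, $H_{11}$ is Gaussian with positive variance, so $|H_{11}|\ge1/K$ with probability at least $1-C/K$.

Put $\Sigma=\Sigma(\eta_1^0)$ and $B=\Sigma^{-1/2}H\Sigma^{-1/2}$. Then $B=O^*(1)$, and its largest eigenvalue is at least $c/K$. By the pigeonhole principle there are $\lambda\ge0$ and $\nu\ge c/K$, and a decomposition into invariant subspaces $E_u\ne\{0\}$ and $E_s$, on which the eigenvalues are at least $\lambda+\nu$ and at most $\lambda$ respectively. We follow
$$z=\Sigma^{-1/2}\{m(\eta_1)-m(\eta_p)\}=z_u+z_s.$$

*The start.* By Lemmas 3 and 5, $\hat\gamma$ is an interior maximizer, so it is a fixed point of ordinary EM. Hence at time zero
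$$z=\frac{\pi_1^{-1}+\pi_p^{-1}}{n}\,\Sigma^{-1/2}\sum_i(\chi_i-\tfrac12)\hat w_{i1}\{X_i-m(\hat\eta_1)\}+O(n^{-3/2}).$$
Given the data and $\mathbb G$, the sum has bounded independent terms, and the eigenvalues of its covariance have exact order $n$. By the inequalities of Chebyshev and Berry-Esseen, with conditional probability at least $1-C/K$,
$$\tfrac23\le\pi_1/\pi_p\le\tfrac32,\qquad|z|\le Kn^{-1/2},\qquad|z_u|\ge K^{-1}n^{-1/2}.$$
The weighted average of $m(\eta_1)$ and $m(\eta_p)$ is $m(\hat\eta_1)+O(n^{-3/2})$. So $g_{\gamma^{(0)}}-g_{\hat\gamma}=O^*(n^{-1})$, and (6) gives $pl_n(\gamma^{(0)})=\hat l_n+o^*$. All iterates therefore have $l_n\ge\hat l_n-o^*$.

*One step.* Let $\alpha=K^{-C_2}$, with $C_2$ chosen below. Suppose that an iterate has $\sqrt n|z|^2\le\alpha$ and $1/2\le\pi_1/\pi_p\le2$, and that each atom is within $1/K$ of its true atom, with $\eta_p$ near $\eta_1^0$.

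Merging components $1$ and $p$ changes the density by $O(\alpha n^{-1/2})$. By Lemmas 5 and 3(b), the merged parameters are within $O^*(n^{-1/2})$ of $\theta_0$. Thus $\Pi U=O(\alpha)$, the weights are bounded below, and the atoms are in fact within $O^*(n^{-1/4})$ of the true ones. They remain within $1/K$ after the next step.

Equation (6) now gives $\|b\|=O^*(\sqrt\alpha)$. By (7), $\nabla^2R=H+O^*(\sqrt\alpha)$ on the segment between $\eta_1$ and $\eta_p$. The exponents hidden in $O^*$ do not depend on $C_2$. By (1),
$$z^+=z+n^{-1/2}\{B+O^*(\sqrt\alpha)\}z+O(n^{-3/2}),\tag{19}$$
and $\log(\pi_1/\pi_p)$ changes by $O^*(n^{-1/2}|z|)$.

*Escape.* Suppose also that $|z_s|\le K^2|z_u|$ and $|z_u|\ge K^{-1}n^{-1/2}$, as is true at the start. For $C_2$ large enough, the error in (19) is at most $\nu|z_u|/(4\sqrt n)$. Then
$$|z_u^+|\ge\Big(1+\frac{\lambda+3\nu/4}{\sqrt n}\Big)|z_u|,\qquad|z_s^+|\le\Big(1+\frac{\lambda+\nu/4}{\sqrt n}\Big)K^2|z_u|.$$
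Both conditions are preserved, and $|z_u|$ grows geometrically. While $\sqrt n|z|^2\le\alpha$, the sum of $|z|$ over the past steps is therefore $O^*(n^{1/4})$, and the total change of $\log(\pi_1/\pi_p)$ is $O^*(n^{-1/4})$. By induction, all the conditions hold up to the first time at which $\sqrt n|z|^2\ge\alpha/2$, and this time is finite.

By (2), each of these steps increases $pl_n$ by at least
$$cn|z^+-z|^2\ge cn(|z_u^+|-|z_u|)^2\ge c\nu\sqrt n\,(|z_u^+|^2-|z_u|^2).$$
Summing gives $l_n\ge\hat l_n+c\alpha K^{-5}-o^*\ge\hat l_n+K^{-C}$ at that time. ∎

### A.7 Proof of Corollary 1

Take $K=n^c$. By (10), there are at least $cK^s$ points with $|\eta|=K$ at which the values of $Z$ have pairwise correlations at most $1/2$. By Sudakov's inequality and Gaussian concentration, with probability tending to one some such point has $Z(\eta)\ge c\sqrt{\log n}$.

Place a component at $\eta$ with weight $Z(\eta)/\{\sqrt n\,\sigma(\eta)\}$. As in the proof of Lemma 5, perturb the true components so that $U=Z(\eta)e_\eta+S+o^*$. By (6), this mixture has
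$$pl_n=\hat l_n+Z(\eta)^2/2+o^*\ge\hat l_n+c\log n.$$
By Theorem 3, $\sup_tpl_n(\gamma^{(t)})\le\hat l_n+O_P(1)$. ∎
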